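# Muon's Best Momentum Does Not Depend on Batch Size When Noise Dominates

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling rules derived from SDEs, or from convergence bounds optimized over momentum, make $1-\mu$ roughly proportional to the batch size. Dang, Wen and Malladi (2026) instead find that Muon's tuned momentum $\mu$ stays at about $0.93$–$0.95$ over a $16\times$ range of batch sizes in two different tasks. We show that the algorithm itself selects such a number. When minibatch noise dominates and the momentum's memory is short relative to the run, every noisy quadratic has a unique best momentum at each effective learning rate. It is independent of batch size and lies strictly between $0.88$ and $1$, for every curvature, noise covariance, matrix shape, and schedule. Under isotropic noise it depends only on the shape: it is about $0.93$ for large square matrices and $0.94$ for sign updates. The optimum arises because Muon uses one coefficient for both its memory and its Nesterov weight. For sufficiently large noise and standard decay schedules, it also beats every longer memory.

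## 1 Introduction

Several analyses agree on how momentum should change when the batch size $B$ is multiplied by $\kappa$. Matching an SDE gives $\mu\mapsto\mu^\kappa$, at least to first order in $1-\mu$ (Malladi et al., 2022; Dang et al., 2026). Minimizing a convergence bound over momentum gives $1-\mu\propto B$ (Shulgin et al., 2026). Both prescriptions keep the memory fixed in samples.

The experiments of Dang et al. (2026) disagree. Among hundreds of scaling rules for Muon, the best common rule in each of their two tasks leaves $\mu$ unchanged. Retuning returns $0.95$ at every language-model batch size, and $0.93$ or $0.95$ on CIFAR-5M. The tasks prefer different learning-rate rules but nearly the same momentum. For SGD, momentum has little effect when noise dominates (Wang et al., 2024), so that theory favors no particular value. We therefore ask:

> ***Q1:** Does Muon have a best momentum that is independent of batch size?*

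> ***Q2:** Can its numerical value be derived from the update rule?*

We answer both questions affirmatively in the noise-dominated regime.

Our starting point is that orthogonalization adds a nonlinear residual to the gradient noise. Xie (2026) studies this residual by a Hermite expansion, in a quadratic surrogate that evaluates it on a stationary noise buffer. We first prove a limit theorem for the actual recursion, feedback included, for every memory that is short relative to the run (Section 3).

The main result concerns the tie between Muon's Nesterov weight and its momentum. Small $\mu$ averages too few residuals. Large $\mu$ gives the fresh gradient too little weight to decorrelate successive residuals. We prove that these effects balance at exactly one point, which always lies in $(0.88,1)$ (Section 4). For isotropic noise we compute this point, with no fitted parameter (Section 5). Finally, we remove the restriction on memory when the noise is large (Section 6).

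## 2 Preliminaries

### 2.1 Optimizer and Noise Model

**Definition 1 (Muon with tied Nesterov momentum).** From a fixed $w_0\in\mathbb R^N$ and $m_0=0$, for $t=0,\dots,S-1$,
$$
m_{t+1}=\mu m_t+(1-\mu)\widehat g_t,\qquad
q_t=\mu m_{t+1}+(1-\mu)\widehat g_t,\qquad
w_{t+1}=w_t-\eta f(t/S)\,\Psi(q_t).
$$
The schedule $f:[0,1]\to[0,\infty)$ is Lipschitz and not identically zero. The direction map $\Psi$ is bounded, measurable, odd, invariant under positive rescaling, and not almost everywhere zero.

This is the implemented variant $\omega=\mu$ of Dang et al. (2026), without weight decay. The map $\Psi$ may be the polar factor $\operatorname{Orth}$, the entrywise sign, or finitely many Newton–Schulz steps after Frobenius normalization. It may act blockwise.

The loss $L$ has a Lipschitz gradient. A budget of $T$ samples gives $S=T/B$ updates. The noise is additive and Gaussian, and we write its single-example covariance as $T\Sigma$ with $\Sigma\succ0$. Then
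$$
\widehat g_t=\nabla L(w_t)+\sqrt S\,\Sigma^{1/2}z_t,\qquad z_t\overset{\rm iid}\sim\mathcal N(0,I).
$$
A *noisy quadratic model* (NQM) has $L(w)=\frac12w^\top Hw$ with $H\succ0$. We do not assume that $H$ and $\Sigma$ commute.

We let $S\to\infty$ with $L$ and $\Sigma$ fixed. Each minibatch is then dominated by noise, while the whole budget has an arbitrary fixed signal-to-noise ratio. Multiplying the batch size by $\kappa$ replaces $S$ by $S/\kappa$.

### 2.2 Effective Learning Rate

The input $q_t$ weights the current and past gradients by $1-\mu^2,\ (1-\mu)\mu^2,\ (1-\mu)\mu^3,\dots$ For independent unit-variance gradients, its stationary variance is $v$ and its correlation at lag $k\ge1$ is $\rho\mu^{k-1}$, where
$$
v=\frac{(1-\mu)D}{1+\mu},\qquad \rho=\frac{\mu P}{D},\qquad P=\mu+\mu^2-\mu^3,\qquad D=1+2\mu-2\mu^3. \tag{1}
$$

**Definition 2 (Effective learning rate).** Write $\eta=\gamma\tau$, where $\tau=\sqrt{\max(v,1/S)/S}$. We call $\gamma$ the effective learning rate and set $R_S(\gamma,\mu)=\mathbb E L(w_S)$. A sequence $(\gamma_S,\mu_S)$ is *tuned* over given search sets if it lies in them and its risk is within $o(1)$ of the infimum.

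For large $S$, holding $(\gamma,\mu)$ fixed is exactly the square-root rule: $\eta\propto\sqrt B$ at fixed momentum.

## 3 Momentum Changes Only the Noise of the Limit

Let $\psi(y)=\Psi(\Sigma^{1/2}y)$, and let $\psi=\sum_d\psi_d$ be its Hermite decomposition under $y\sim\mathcal N(0,I)$. Since $\psi$ is odd, all sums over $d$ run over odd positive integers. Define
$$
K=\mathbb E[\psi(y)y^\top],\qquad J=K\Sigma^{-1/2},\qquad \Gamma_d=\mathbb E[\psi_d(y)\psi_d(y)^\top].
$$
Thus $\Gamma_1=J\Sigma J^\top$. Summing the $d$th powers of the correlations in (1) over all lags gives the weights
$$
c_d(\mu)=v\Big(1+\frac{2\rho^d}{1-\mu^d}\Big)
=v+\frac{(1-v)\rho^{d-1}}{1+\mu+\dots+\mu^{d-1}}. \tag{2}
$$
The second form uses $2v\rho=(1-v)(1-\mu)$ and is continuous on $[0,1]$. It shows that $c_1\equiv1$, $c_d(0)=1$, and $c_d(1)=1/d$. Since $\rho\le\mu$, it also gives $0\le c_d-v\le1/d$.

**Theorem 3.1.** *Suppose $\gamma_S\to\gamma$, $\mu_S\to\mu\in[0,1]$, and $S(1-\mu_S)\to\infty$. Then $w_S$ converges in law to $X_1$, where $X_0=w_0$ and*
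$$
\mathrm dX_s=-\gamma f(s)J\nabla L(X_s)\,\mathrm ds+\gamma f(s)\,\Gamma(\mu)^{1/2}\,\mathrm dW_s,
\qquad \Gamma(\mu)=\sum_d c_d(\mu)\Gamma_d. \tag{3}
$$
*Moreover, $R_S(\gamma_S,\mu_S)\to R_\infty(\gamma,\mu):=\mathbb EL(X_1)$.*

Appendix B gives the proof, which needs neither convexity of $L$ nor continuity of $\Psi$. SGD with preconditioner $J$ has the same limit with only the term $d=1$. The terms $d\ge3$ are the cost of orthogonalization, and they are the only place where momentum appears.

**Relationship to the Muon SDE.** The SDE rule of Dang et al. (2026) fixes $-\log\mu/B$, so $S(1-\mu)$ stays bounded as the batch shrinks. Theorem 3.1 covers the complementary range. In their language-model runs, the tuned value of $S(1-\mu)$ ranges from about $40$ to $650$.

## 4 The Best Momentum Is Independent of Batch Size

On an NQM, (3) is linear. With $G_s=\exp(-\gamma JH\int_s^1f)$,
$$
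R_\infty(\gamma,\mu)=L(G_0w_0)+\sum_d b_d\,c_d(\mu),\qquad
b_d=\frac{\gamma^2}{2}\int_0^1f(s)^2\operatorname{tr}(HG_s\Gamma_dG_s^\top)\,\mathrm ds. \tag{4}
$$
The problem influences the choice of momentum only through the nonnegative weights $b_d$. The following lemma handles all such weights at once.

**Lemma 4.1.** *Let $b_d\ge0$ and $0<\sum_{d\ge3}b_d<\infty$. Then $\Phi=\sum_{d\ge3}b_dc_d$ has a unique minimizer on $[0,1]$, and it lies in $(0.88,1)$. On $[0.76,1]$, the function $\Phi$ is strictly convex in $\log\mu$.*

**Theorem 4.2.** *On every NQM and for every $\gamma>0$, the function $R_\infty(\gamma,\cdot)$ has a unique minimizer $\mu_\star(\gamma)$, and*
$$0.88<\mu_\star(\gamma)<1.$$
*Fix $0<\gamma_0\le\gamma_1$ and a memory limit $\ell_S\to\infty$ with $\ell_S=o(S)$. Let $(\gamma_S,\mu_S)$ be tuned over $\gamma\in[\gamma_0,\gamma_1]$ and $1/(1-\mu)\le\ell_S$. Then:*

1. *Every limit point $(\gamma,\mu)$ minimizes $R_\infty$ on $[\gamma_0,\gamma_1]\times[0,1]$, and so satisfies $\mu=\mu_\star(\gamma)$.*
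2. *For every fixed $\kappa$, square-root transfer to batch size $\kappa B$ with unchanged momentum is within $o(1)$ of retuning over the same set.*

Appendix C proves both statements. The search allows arbitrarily long memories as $S$ grows, yet tuning selects a memory of a bounded number of *updates*.

**The tie creates the optimum.** The first term of (2) is the variance of each step's own residual, and it falls as $\mu$ grows. The second term comes from correlation between residuals. The fresh gradient in $q_t$ weakens this correlation, as dither does in a quantizer, but its share $1-\rho/\mu\approx4(1-\mu)$ vanishes as $\mu\to1$. Without Nesterov mixing, the same sum equals $\tanh(x/2)/\tanh(dx/2)$ with $x=-\log\mu$. That expression decreases all the way to $\mu=1$ and has no interior minimum.

## 5 Isotropic Noise Puts the Optimum Near 0.93

Let $\Psi=\operatorname{Orth}$ act on one $m\times n$ matrix, and let $\Sigma$ be a multiple of the identity. By symmetry, $J$ is a positive multiple of the identity and $\Gamma_d=k_d\Gamma_1$, where the $k_d$ depend only on $(m,n)$. Define the *excess noise*
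$$
\mathcal E(\mu)=\sum_{d\ge3}k_dc_d(\mu).
$$
For every loss $L$, equation (3) is then the diffusion limit of SGD run on $T/(1+\mathcal E(\mu))$ samples. Thus $\mathcal E$ is the extra fraction of data that Muon needs.

**Theorem 5.1.** *Under isotropic noise, $\mu_\star$ minimizes $\mathcal E$. It is independent of the curvature, noise level, initialization, learning rate, and schedule. Furthermore:*

1. *For $1\times1$ blocks, which give sign updates, $\mu_\star\in(0.93,0.95)$.*
2. *For $n\times n$ matrices, $\mu_\star$ converges as $n\to\infty$ to a point of $(0.92,0.94)$.*
3. *For $1\times n$ matrices, $\mu_\star$ converges as $n\to\infty$ to a point of $(0.88,0.89)$.*

| $\mu$ | $0$ | $0.95^{16}$ | $0.92$ | $0.93$ | $0.94$ | $0.95$ | $1$ |
|---|---|---|---|---|---|---|---|
| Large square | 38.79 | 25.85 | 5.300 | **5.288** | 5.332 | 5.445 | 7.92 |
| Sign | 57.08 | 38.01 | 6.471 | 6.336 | **6.271** | 6.288 | 8.88 |

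*Table 1: **Excess noise has an interior minimum.** Entries are $100\,\mathcal E(\mu)$.*

**Transporting momentum has a cost that no learning rate removes.** For $\kappa\ne1$, uniqueness gives $R_\infty(\gamma,\mu_\star^\kappa)>R_\infty(\gamma,\mu_\star)$ at every $\gamma>0$. For large square matrices, replacing $0.95$ by $0.95^{16}$ raises the noise by $19\%$. Anisotropic noise can make the cost much larger.

**Proposition 5.2.** *Let $\Psi=\operatorname{Orth}$ on $m\times n$ matrices with $n\ge2$, and fix $\gamma>0$. There is a sequence of NQMs with diagonal $H$ and $\Sigma$ along which $\sum_db_dc_d/\sum_db_d\to v$ uniformly on $[0,1]$. Along it, $\mu_\star\to1$.*

On these problems the same replacement multiplies the noise term of (4) by nearly $v(0.95^{16})/v(0.95)\approx22$. The proposition and Theorem 5.1(3) also show that the interval $(0.88,1)$ cannot be narrowed by $0.01$ at either end. Appendix D gives the proofs.

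**Comparison with Dang et al. (2026).** Theorem 3.1 predicts that the whole loss surface in $(\eta/\sqrt B,\mu)$ is independent of $B$. Their MuonH sweeps have nearly the same shape at $128$K, $512$K, and $1$M tokens, although the minimum loss rises with $B$. The tuned learning rates follow $\sqrt B$, and lowering $\mu$ to $0.9$ costs $0.014$, $0.015$, and $0.015$ nats. Their tuned momenta are also close to the constants above. This agreement is only suggestive, because the minimum in Table 1 is shallow and their searches are local.

## 6 Long Memory Does Not Help When Noise Is Large

Theorem 4.2 leaves out memories comparable to the whole run, where momentum changes the drift as well as the noise. We now let tuning use these too.

**Theorem 6.1.** *Consider an NQM with $\langle Hw_0,JHw_0\rangle>0$, and replace $\Sigma$ by $\sigma^2\Sigma$. Let $f$ be nonincreasing, log-concave, and positive on $[0,1)$. For every $\gamma_1>0$ there is $\sigma_0$ such that the following holds for each fixed $\sigma\ge\sigma_0$. If $(\gamma_S,\mu_S)$ is tuned over $[0,\gamma_1]\times[0,1)$, then every limit point satisfies $\gamma>0$ and $\mu=\mu_\star(\gamma)$.*

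The first hypothesis holds for $\operatorname{Orth}$ and for the sign whenever $w_0\ne0$. Constant, linear, cosine, and constant-then-linear schedules all qualify. Under isotropic noise, the momentum tuned over all of $[0,1)$ therefore converges to the constant of Theorem 5.1. Appendix E gives the proof.

**Scope.** Our results assume Gaussian noise with a fixed covariance and a bounded range of effective learning rates. They give no convergence rate in $S$ and do not cover directions in which the signal dominates a minibatch. For smaller $\sigma$, we prove optimality only among memories of order $o(S)$. A memory proportional to the run may be better there.

## Appendix

**Appendix roadmap.**

- Appendix A discusses related work.
- Appendix B proves the diffusion limit.
- Appendix C proves that the optimum exists and is unique.
- Appendix D computes the constants and treats anisotropic noise.
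- Appendix E treats long memory.

## A Related Work

**Momentum and batch size.** Malladi et al. (2022) derive SDE scaling rules for adaptive methods, and Dang et al. (2026) derive one for Muon. The latter suggest that stability at large learning rates may explain why fixed momentum does better. Shulgin et al. (2026) obtain $1-\mu\propto BT^{-1/2}$ by minimizing an upper bound for methods without Nesterov mixing. We minimize the risk of the tied method itself.

**Noise added by orthogonalization.** The closest work is Xie (2026). The linear mean response, the uncorrelated residual, and the use of a Hermite expansion to describe momentum's effect on that residual all appear there, together with the raised loss floor in a quadratic surrogate. Paquette et al. (2026, Appendix D) compute a momentum-dependent noise constant for Muon without Nesterov mixing. Li et al. (2026) compute the effective sample size $1/v$ of the tied filter, and Graldi et al. (2026) compute update correlations for it. Our additions are the closed-loop limit for all memories $o(S)$, and the existence, uniqueness, location, and global optimality of $\mu_\star$. We know of no earlier derivation of a batch-independent optimal momentum for Muon.

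**Classical tools.** The arcsine law for clipped Gaussian noise is treated by Van Vleck and Middleton (1966). Dither is standard in signal processing, and Chen and Wang (2026) inject it into sign descent. Our limit proof combines Gordin's martingale approximation with the change of measure behind Le Cam's third lemma.

## B Proof of the Diffusion Limit

### B.1 Setup and notation

Write $f_t=f(t/S)$, and let $\|\cdot\|_p$ be the $L^p$ norm. Constants $C,c>0$ may depend on the problem and on an upper bound for $\gamma$, but never on $S$ or $\mu$.

The whitened gradients are
$$
\zeta_t=(S\Sigma)^{-1/2}\widehat g_t=z_t+g_t/\sqrt S,\qquad g_t=\Sigma^{-1/2}\nabla L(w_t).
$$
Let $u_0=0$ and $u_{t+1}=\mu u_t+\sqrt{1-\mu^2}\,\zeta_t$. Scale invariance gives $\Psi(q_t)=\psi(y_t)$, where
$$
y_t=\alpha u_t+\sqrt{1-\alpha^2}\,\zeta_t,\qquad \alpha=\mu^2/\sqrt D\le\mu .
$$
Hence $w_t=w_0-\gamma Z_t$, with $Z_t=\tau\sum_{j<t}f_j\psi(y_j)$.

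We regard all these quantities as functions of $(\zeta_t)$. Let $\mathbb P$ be the true law of this sequence, and let $\mathbb P_0$ be the law under which it is i.i.d. standard Gaussian.

### B.2 Martingale decomposition

Let $\mathcal T_r\psi(u)=\mathbb E\psi(ru+\sqrt{1-r^2}z)$ for standard Gaussian $z$. This function vanishes at $u=0$. Differentiating the Gaussian density bounds its Lipschitz constant by $\|\psi\|_\infty r/\sqrt{1-r^2}$. Therefore $h=\sum_{k\ge0}\mathcal T_{\alpha\mu^k}\psi$ satisfies $h(0)=0$ and
$$
\operatorname{Lip}(h)\le\|\psi\|_\infty\int_0^\infty\frac{\mu^x\,\mathrm dx}{\sqrt{1-\mu^{2x}}}
=\frac{\pi\|\psi\|_\infty}{2\log(1/\mu)}\le\frac{C}{1-\mu}.
$$
For $\mu=0$ we have $h=0$. Define
$$
F(u,\zeta)=\psi\big(\alpha u+\sqrt{1-\alpha^2}\,\zeta\big)+h\big(\mu u+\sqrt{1-\mu^2}\,\zeta\big)-h(u).
$$
The identity $\mathcal T_\mu\mathcal T_r=\mathcal T_{\mu r}$ gives $\mathbb EF(u,z)=0$. As a function of $\zeta$, $F$ is a bounded function plus a $C(1-\mu)^{-1/2}$-Lipschitz function. Thus, for all $u$ and all shifts $a$,
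$$
|\mathbb EF(u,z+a)|\le\frac{C|a|}{\sqrt{1-\mu}},\qquad
\|F(u,z+a)-\mathbb EF(u,z+a)\|_4\le\frac{C}{\sqrt{1-\mu}}. \tag{5}
$$
By construction,
$$
Z_t=\tau\sum_{j<t}f_jF(u_j,\zeta_j)+e_t,\qquad
e_t=\tau\sum_{j<t}f_j\big(h(u_j)-h(u_{j+1})\big). \tag{6}
$$

**Lemma B.1.** *Suppose $\zeta_t=z_t+a_t/\sqrt S$, where $a_t$ is predictable and $|a_t|\le C(1+|Z_t|)$. Then $\max_{t\le S}\|Z_t\|_4\le C$, uniformly in $S$ and $\mu\in[0,1)$.*

*Proof.* If $v\le1/S$, then $\tau=1/S$ and $Z_t$ is bounded. Otherwise, $v\le2(1-\mu)$ gives $\tau^2\le2(1-\mu)/S$ and $S(1-\mu)\ge1/2$. Unrolling $u_j$ yields
$$
\|u_j\|_4\le C+\sqrt{2(1-\mu)/S}\sum_{i<j}\|a_i\|_4 .
$$
Summation by parts, with $f$ Lipschitz, then gives
$$
\|e_t\|_4\le C\tau\max_{j\le t}\|h(u_j)\|_4\le\frac{C}{\sqrt{S(1-\mu)}}+\frac CS\sum_{j<t}\|a_j\|_4. \tag{7}
$$
Split the first sum in (6) into its conditional means and a martingale. By (5) and Burkholder's inequality, $\|Z_t\|_4\le C+CS^{-1}\sum_{j<t}\|Z_j\|_4$. Gronwall's inequality finishes the proof. ∎

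The lemma applies under both $\mathbb P$ and $\mathbb P_0$.

### B.3 Proof of Theorem 3.1

Since $v\ge(1-\mu)/2$, we have $\tau=\sqrt{v/S}$ for large $S$.

**The limit under $\mathbb P_0$.** By (7), $\max_t\|e_t\|_4\to0$. The increment $\tau f_jF(u_j,\zeta_j)$ is a martingale difference. Its conditional covariance is $f_j^2V(u_j)/S$, and its conditional covariance with $\zeta_j/\sqrt S$ is $f_jU(u_j)/S$, where
$$
V(u)=v\,\mathbb E[F(u,z)F(u,z)^\top],\qquad U(u)=\sqrt v\,\mathbb E[F(u,z)z^\top].
$$
Both functions are uniformly bounded by (5).

To compute their Gaussian means, fix $\mu<1$ and start the chain in stationarity. The partial sums of $F(u_j,\zeta_j)$ and of $\psi(y_j)$ differ by a term bounded in $L^2$, so they have the same long-run covariances. For standard Gaussian vectors with cross-covariance $rI$, Mehler's formula states that
$$
\mathbb E[\psi(y)\psi(y')^\top]=\sum_dr^d\,\Gamma_d. \tag{8}
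$$
Summing over lags gives $\mathbb EV(z)=\Gamma(\mu)$. The coefficients of $y_j$ in the $\zeta_i$ sum to $v^{-1/2}$, which gives $\mathbb EU(z)=K$.

After $k$ steps from $u$, the chain is within total variation $C\mu^k(1+|u|)$ of $\mathcal N(0,I)$. A bounded function of $u_j$ therefore has bias $O(\mu^j)$ and lag-$k$ covariance $O(\mu^k)$. So the accumulated conditional covariances differ from their stationary values by $O((S(1-\mu_S))^{-1/2})$ in $L^2$. The fourth-moment bound in (5) gives the Lindeberg condition, and $\Gamma$ is continuous on $[0,1]$.

The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cramér–Wold device now give, in finite-dimensional distributions,
$$
\Big(S^{-1/2}\sum_{j<sS}\zeta_j,\ w_{\lfloor sS\rfloor}\Big)\Rightarrow(W_s,X^0_s),\qquad
X^0_s=w_0-\gamma\int_0^sf\,\big[K\,\mathrm dW+(\Gamma(\mu)-KK^\top)^{1/2}\mathrm dW'\big].
$$
Here $W$ and $W'$ are independent Brownian motions.

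**Restoring the feedback.** The density of $\mathbb P$ with respect to $\mathbb P_0$ is
$$
\Lambda_S=\exp\Big(\frac1{\sqrt S}\sum_t\langle g_t,\zeta_t\rangle-\frac1{2S}\sum_t|g_t|^2\Big).
$$
Under $\mathbb P_0$, equations (5)–(7) give $\|w_t-w_j\|_2\le C\sqrt{|t-j|/S}+o(1)$. Freezing $g_t$ on blocks of length $\varepsilon S$ therefore changes $\log\Lambda_S$ by $O(\sqrt\varepsilon)+o(1)$ in $L^1$. Letting $S\to\infty$ and then $\varepsilon\to0$ shows that $(w_S,\Lambda_S)\Rightarrow(X_1^0,\Lambda)$, where
$$
\Lambda=\exp\Big(\int_0^1\langle g(X^0_s),\mathrm dW_s\rangle-\frac12\int_0^1|g(X^0_s)|^2\mathrm ds\Big),\qquad g=\Sigma^{-1/2}\nabla L .
$$
Integration by parts gives $|g(X_s^0)|\le C(1+\max_{r\le s}|(W_r,W'_r)|)$. Under this linear-growth condition, $\mathbb E\Lambda=1$ (Karatzas and Shreve, 1991, Corollary 3.5.16). The $\Lambda_S$ are nonnegative with mean one, so they are uniformly integrable.

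Hence the law of $w_S$ under $\mathbb P$ converges to the law of $X^0_1$ tilted by $\Lambda$. By Girsanov's theorem, the tilt adds the drift $g(X^0_s)$ to $W$, which gives (3). Finally, $L$ grows at most quadratically, so Lemma B.1 gives convergence of the expected loss. ∎

## C Existence and Uniqueness of the Optimum

### C.1 Proof of Lemma 4.1

Primes denote derivatives with respect to $\log\mu$. Set
$$
A=1-v=\frac{2\mu P}{1+\mu},\qquad \theta=\frac PD,\qquad F_d=\Big(\sum_{j=0}^{d-1}\mu^{-j}\Big)^{-1}.
$$
Then (2) reads $c_d=1-A+(A\theta^2)\,\theta^{d-3}F_d$.

**Convexity on $[0.76,1]$.** On this interval, $0<P\le1$ and
$$
0\le P'=\mu+2\mu^2-3\mu^3\le0.6,\qquad P''=\mu+4\mu^2-9\mu^3\le-0.88 .
$$
Both $D'=2\mu-6\mu^3$ and $D''=2\mu-18\mu^3$ are negative. Hence $A$ and $\theta$ are increasing, and $\theta\ge\theta(0.76)>1/2$. Direct differentiation gives
$$
\frac{PA''}{A}=P''+\frac{2P'}{1+\mu}+\frac{P(1-\mu)}{(1+\mu)^2}\le-0.88+0.69+0.08<0 .
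$$
So $1-A$ is strictly convex. The same identity gives $A''/A\ge P''/P$.

Differentiating $\theta D=P$ twice gives
$$
\theta''D=P''-2\theta'D'-\theta D''\ge P''-D''/2=4\mu^2 .
$$
So $\theta$ is convex, and
$$
\frac{(A\theta^2)''}{A\theta^2}\ge\frac{A''}{A}+\frac{2\theta''}{\theta}\ge\frac{\mu+12\mu^2-9\mu^3}{P}>0 .
$$

Let $\bar j_d$ and $s_d^2$ be the mean and variance of $j\in\{0,\dots,d-1\}$ under weights proportional to $\mu^{-j}$. Then $F_d'=\bar j_dF_d$ and $F_d''=(\bar j_d^2-s_d^2)F_d$. The latter is nonnegative because $\bar j_d\ge(d-1)/2\ge s_d$.

Products of positive, increasing, convex functions are convex. Thus each $c_d$ with $d\ge3$ is strictly convex, and so is $\Phi$.

**The slope at $0.88$ is negative.** With $\phi_d=\theta^{d-1}F_d$,
$$
\frac{c_d'}{A}=-\frac{A'}A+\phi_d\Big(\frac{A'}A+(d-1)\frac{\theta'}\theta+\bar j_d\Big). \tag{9}
$$
At $\mu=0.88$ we have $0.92<A'/A<0.93$, $\theta'/\theta<2.07$, and $\rho^2<0.376$.

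For $d=3$, we have $\phi_3<0.142$ and $\bar j_3<1.09$. The second term of (9) is then below $0.142\cdot6.16<0.88$. For $d\ge5$, it is at most
$$
\frac{0.376^{(d-1)/2}}{3.9}\big(0.93+3.07(d-1)\big)<0.48 .
$$
So $c_d'(0.88)<0$ for every $d\ge3$. The derivatives are bounded near $0.88$ uniformly in $d$, so $\Phi'(0.88)<0$.

**The endpoint $1$ is not optimal.** At $\mu=1$ we have $A=\theta=1$, $A'=1/2$, $\theta'=4$, and $\phi_d=1/d$. Equation (9) gives $c_d'(1)=4(d-1)/d$. By convexity, the quotients $(c_d(1)-c_d(\mu))/\log(1/\mu)$ increase to this value as $\mu\uparrow1$. They are bounded below uniformly in $d$. Monotone convergence gives $\Phi(\mu)<\Phi(1)$ for $\mu$ near $1$.

**Small momenta are not optimal.** Since $P$ increases on $[0,1]$, $v$ decreases there. By (2), $c_d$ is nonincreasing in $d$. For $\mu\le0.76$ and $d\ge3$, therefore,
$$
c_d(\mu)\ge v(0.76)>0.223>0.219>c_3(0.88)\ge c_d(0.88).
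$$
Together, these four steps prove the lemma. ∎

### C.2 Proof of Theorem 4.2

A bounded nonzero function is not linear, so $\sum_{d\ge3}\Gamma_d\ne0$. Since $H\succ0$ and $G_s$ is invertible, the weights in (4) satisfy $0<\sum_{d\ge3}b_d<\infty$. Lemma 4.1 gives the first claim.

The function $R_\infty$ is continuous on $[\gamma_0,\gamma_1]\times[0,1]$, and Theorem 3.1 applies to every convergent sequence in the search sets. By compactness, $R_S-R_\infty\to0$ uniformly on those sets. The same holds for $R_{S/\kappa}$. The sets exhaust $[\gamma_0,\gamma_1]\times[0,1)$, so both infima converge to $\min R_\infty$. Statements 1 and 2 follow. ∎

## D Locating the Optimum

### D.1 Proof of Theorem 5.1

The polar factor commutes with the maps $Y\mapsto O_1YO_2$ for orthogonal $O_1,O_2$, and these maps preserve the noise law. They span all linear operators on $m\times n$ matrices. So $K$ and every $\Gamma_d$ are multiples of the identity, and $\operatorname{tr}K=\mathbb E\|Y\|_*>0$ for standard Gaussian $Y$. Thus $b_d=k_db_1$, which proves the first claim. By (8), $\sum_dk_dr^d$ is proportional to $\mathbb E\langle\operatorname{Orth}Y,\operatorname{Orth}Y'\rangle$, where $Y$ and $Y'$ have entrywise correlation $r$.

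**Vectors.** For $1\times n$ matrices, this expectation is proportional to $r\,{}_2F_1(\frac12,\frac12;\frac n2+1;r^2)$ (Briët et al., 2014). In rising-factorial notation,
$$
k_{2j+1}=\frac{(1/2)_j^2}{j!\,(n/2+1)_j}.
$$
For $n=1$, these are the coefficients of $\arcsin r$, and $\sum_dk_d=\pi/2$.

As $n\to\infty$, each ratio $k_d/k_3$ with $d\ge5$ decreases to zero. By dominated convergence, $\mathcal E/k_3\to c_3$ uniformly, so $\mu_\star$ tends to the minimizer of $c_3$. That minimizer exceeds $0.88$. It is below $0.89$ by convexity, because $c_3(0.885)<0.2179<c_3(0.89)$.

**Square matrices.** Let $\mathsf X=n^{-1/2}\left(\begin{smallmatrix}0&Y\\Y^\top&0\end{smallmatrix}\right)$, and define $\mathsf X'$ from $Y'$ in the same way. Then
$$
n^{-1}\langle\operatorname{Orth}Y,\operatorname{Orth}Y'\rangle=(2n)^{-1}\operatorname{tr}\big(\operatorname{sign}\mathsf X\,\operatorname{sign}\mathsf X'\big). \tag{10}
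$$
By Wick's formula, the expected mixed moments of $(\mathsf X,\mathsf X')$ converge to sums over noncrossing pairings. These are the moments of standard semicircular elements $x,x'$ with covariance $r$. For such elements, the trace of $U_d(x/2)U_e(x'/2)$ is $r^d\mathbf 1_{d=e}$, where $U_d$ is the Chebyshev polynomial of the second kind (Bożejko et al., 1997, case $q=0$).

For odd $d$, the coefficient of the sign function in this basis is
$$
\frac2\pi\int_0^\pi\operatorname{sign}(\cos t)\sin((d+1)t)\sin t\,\mathrm dt=\pm\frac{4(d+1)}{\pi d(d+2)} .
$$
Approximate the sign by polynomials in $L^2$ of the semicircle law, and apply Cauchy–Schwarz to the trace. The expectation of (10) then converges to the power series in $r$ whose coefficients are the squares of these numbers.

Each series involved has nonnegative coefficients summing to one, so the coefficients converge in $\ell^1$. Hence $\mathcal E$ converges uniformly, and $\mu_\star$ converges to the minimizer for the limiting weights
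$$
k_d=\frac{9(d+1)^2}{4d^2(d+2)^2},\qquad \sum_dk_d=\frac{9\pi^2}{64}.
$$

**Evaluation.** By (2),
$$
\mathcal E(\mu)=v\Big[\sum_dk_d-1+2\sum_{d\ge3}\frac{k_d\rho^d}{1-\mu^d}\Big].
$$
For both the sign and square weights, $k_d<0.008$ when $d\ge23$. Truncating the last sum at $d=21$ therefore changes $\mathcal E$ by at most
$$
\frac{0.016\,v\rho^{23}}{(1-\rho^2)(1-\mu^{23})}<2\times10^{-5}
$$
at each tabulated $\mu\le0.95$. Each bold value of $\mathcal E$ in Table 1 is smaller than both neighbors by more than $10^{-4}$. Strict convexity gives the intervals in statements 1 and 2. ∎

### D.2 Proof of Proposition 5.2

Give entry $(1,1)$ noise variance $\varepsilon^{-2}$, with $\varepsilon<1$, and give all other entries variance $1$. Write the noise as $Y=Y_0+(a/\varepsilon)E_{11}$, where $(Y_0)_{11}=0$ and $a\sim\mathcal N(0,1)$ is independent of $Y_0$.

Let $O=\operatorname{Orth}Y$. The matrix $O^\top Y$ is symmetric, and comparing its $(1,2)$ and $(2,1)$ entries gives
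$$
|O_{12}|\le\min\{1,\ 2\varepsilon\|Y_0\|_{\rm op}/|a|\}.
$$
Thus $\mathbb E|O_{12}|^{3/2}=O(\varepsilon)$. By Hölder's inequality, each fixed Hermite coefficient of $O_{12}$ is $O(\varepsilon^{2/3})$. With $e=E_{12}$, this gives $e^\top\Gamma_de=O_d(\varepsilon^{4/3})$.

The density of $Y$ is at least $\varepsilon$ times the standard Gaussian density. Hence $\sum_de^\top\Gamma_de=\mathbb EO_{12}^2\ge\varepsilon/\max(m,n)$, and every fixed degree has a vanishing share of the total.

Now take $H=\delta(ee^\top+\delta I)$. As $\delta\to0$, the normalized weights $b_d/\sum_jb_j$ converge to these shares. A diagonal choice of $(\varepsilon,\delta)$ makes each normalized weight vanish. The bound $0\le c_d-v\le1/d$ then gives uniform convergence to $v$, whose unique minimizer is $1$. ∎

## E Proof of Theorem 6.1

Replacing $\Sigma$ by $\sigma^2\Sigma$ leaves $\psi$ unchanged and divides $g_t$ by $\sigma$. Lemma B.1 is therefore uniform in $\sigma\ge1$, and so are the constants below. We keep $J$ at its value for $\sigma=1$ and write
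$$
\chi=\langle Hw_0,JHw_0\rangle,\qquad \beta_d=\tfrac12\operatorname{tr}(H\Gamma_d),\qquad Q=\frac{\int_0^1f^2}{(\int_0^1f)^2}.
$$

We first check that $\chi>0$ when $\Psi$ is a subgradient of a norm and $x=Hw_0\ne0$. Decompose $Y\sim\mathcal N(0,\Sigma)$ as $Y_\perp+\xi x$, where $\xi$ is a positive multiple of $\langle\Sigma^{-1}x,Y\rangle$ and is independent of $Y_\perp$. Then $\chi$ is a positive multiple of $\mathbb E[\xi\langle x,\Psi(Y_\perp+\xi x)\rangle]$. This is positive because the inner product is nondecreasing and nonconstant in $\xi$.

### E.1 A risk expansion uniform in momentum

Let $\sum_{j\le t}p_{tj}\zeta_j$ be the whitened input at step $t$, rescaled so that $\sum_jp_{tj}^2=1$. Set $r_{st}=\sum_jp_{sj}p_{tj}\ge0$, and define
$$
M_S=\frac{\tau}{\sqrt S}\sum_{t,j}f_tp_{tj},\qquad
I_{S,d}=\tau^2\sum_{s,t}f_sf_tr_{st}^d,\qquad V_S=\sum_d\beta_dI_{S,d}.
$$

**Lemma E.1.** *For large $S$, uniformly in $\mu\in[0,1)$, $\gamma\le\gamma_1$, and $\sigma\ge1$, we have $c\le M_S,V_S\le C$ and*
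$$
\Big|R_S(\gamma,\mu)-L(w_0)+\frac{\gamma\chi M_S}{\sigma}-\gamma^2V_S\Big|\le C\Big(\frac{\gamma^2}{\sigma}+\frac{\gamma}{\sigma^2}\Big). \tag{11}
$$

*Proof.* Write $Z=Z_S$. By (8), $V_S=\frac12\mathbb E_0\langle Z,HZ\rangle$, which is bounded by Lemma B.1. Cauchy–Schwarz gives $V_S\ge\beta_1I_{S,1}\ge\beta_1M_S^2$, and $\beta_1>0$ because $J\ne0$.

The weights $p_{tj}$ are proportional to $1+\mu,\mu^2,\mu^3,\dots$ The inequality $|p|_2^2\le|p|_1|p|_\infty$ gives $\sum_jp_{tj}\ge c\min\{t+1,(1-\mu)^{-1}\}^{1/2}$. Hence $M_S\ge c$, which proves the two-sided bounds.

For the expansion, start from
$$
R_S-L(w_0)=-\gamma\,\mathbb E\langle Hw_0,Z\rangle+\tfrac12\gamma^2\,\mathbb E\langle Z,HZ\rangle .
$$
Let $\mathbb P_1$ be the law of $(\zeta_t)$ with $g_t$ frozen at $g_0$. The chain rule for relative entropy and Lemma B.1 give
$$
\mathrm{KL}(\mathbb P\|\mathbb P_1)=\frac1{2S}\sum_t\mathbb E|g_t-g_0|^2\le\frac{C\gamma^2}{\sigma^2},\qquad \mathrm{KL}(\mathbb P\|\mathbb P_0)\le\frac C{\sigma^2}.
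$$
For any two laws, Cauchy–Schwarz and the bound of squared Hellinger distance by relative entropy give
$$
|\mathbb E_{\mathbb P}Y-\mathbb E_{\mathbb Q}Y|\le\big(\|Y\|_{L^2(\mathbb P)}+\|Y\|_{L^2(\mathbb Q)}\big)\,\mathrm{KL}(\mathbb P\|\mathbb Q)^{1/2}.
$$
Lemma B.1 applies to all three laws. Thus $|\mathbb EZ-\mathbb E_1Z|\le C\gamma/\sigma$ and $|\frac12\mathbb E\langle Z,HZ\rangle-V_S|\le C/\sigma$.

Finally, $\mathrm d\mathbb P_1/\mathrm d\mathbb P_0=1+S^{-1/2}\sum_j\langle g_0,\zeta_j\rangle+O(\sigma^{-2})$ in $L^2(\mathbb P_0)$. Since $\mathbb E_0Z=0$, this gives $\mathbb E_1Z=M_SJHw_0/\sigma+O(\sigma^{-2})$. Substitution proves (11). ∎

### E.2 A lower bound for long memory

**Lemma E.2.** *If $\mu_S\to1$ at any rate, then $\liminf I_{S,d}/M_S^2\ge Q/d$ for every $d$.*

*Proof.* First consider momentum without Nesterov mixing, whose quantities we mark with tildes. Its weights are $\tilde p_{tj}=\mu^{t-j}/n_t$, where $n_t^2=\sum_{k\le t}\mu^{2k}$. Its correlations are $\tilde r_{st}=e^{-|x_s-x_t|}$, where $x_t=\log(n_t\mu^{-t})$.

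The kernel $e^{-d|x|}-d^{-1}e^{-|x|}$ is positive semidefinite, because its Fourier transform is
$$
\frac{2(d^2-1)\xi^2}{d(d^2+\xi^2)(1+\xi^2)}\ge0 .
$$
Hence $\tilde I_{S,d}\ge\tilde I_{S,1}/d$.

Let $\varphi_j=\sum_tf_t\tilde p_{tj}$, so that $\tilde I_{S,1}/\tilde M_S^2=S\sum_j\varphi_j^2/(\sum_j\varphi_j)^2$. Setting $f_t=0$ for $t\ge S$, we have
$$
\frac{\varphi_j}{f_j}=\sum_{k\ge0}\frac{f_{j+k}}{f_j}\,\frac{\mu^k}{n_{j+k}} .
$$
This is nonincreasing in $j$, by log-concavity of $f$ and monotonicity of $n_t$. Rescale $\varphi$ so that $\sum\varphi_j=\sum f_j$. Then $\varphi_j-f_j$ changes sign at most once, from positive to negative. Since $f$ is nonincreasing, $\sum(\varphi_j-f_j)f_j\ge0$, and so $\sum\varphi_j^2\ge\sum f_j^2$. Therefore $\tilde I_{S,d}\ge(Q/d-o(1))\tilde M_S^2$.

The tied weights are
$$
p_{tj}=\frac{\mu^{t-j}+\mu^{-1}\mathbf 1_{j=t}}{(n_t^2+2\mu^{-1}+\mu^{-2})^{1/2}} .
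$$
Fix $\varepsilon>0$. Because $\mu_S\to1$, there is $t_0$ such that, for large $S$ and all $t\ge t_0$,
$$
p_{tj}\ge(1-\varepsilon)\tilde p_{tj},\qquad \sum_jp_{tj}\le(1+\varepsilon)\sum_j\tilde p_{tj}.
$$
The terms with $t<t_0$ contribute $o(1)$ to $M_S$. Deleting them changes $\tilde I_{S,d}^{1/2}$, which is a seminorm of $(f_t)$, by $O(t_0\tau)=o(1)$. Thus
$$
I_{S,d}^{1/2}\ge(1-\varepsilon)^d\,\tilde I_{S,d}^{1/2}-o(1),\qquad M_S\le(1+\varepsilon)\tilde M_S+o(1).
$$
Since $M_S\ge c$, letting $\varepsilon\to0$ proves the claim. ∎

### E.3 Conclusion

By Lemma 4.1, there is $\mu_0<1$ with
$$
\Phi_0:=\sum_d\beta_dc_d(\mu_0)<\Phi_1:=\sum_d\beta_d/d .
$$
At this fixed momentum, $M_S\to\int f$ and $V_S\to\Phi_0\int f^2$. Choose $\gamma=\chi\int f\big/(2\sigma\Phi_0\int f^2)$, which is at most $\gamma_1$ for large $\sigma$. Then (11) gives
$$
\limsup_S\ \sigma^2\big(R_S-L(w_0)\big)\le-\frac{\chi^2}{4Q\Phi_0}+\frac C\sigma .
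$$

If instead $\mu_S\to1$, Lemma E.2 and Fatou's lemma give $\liminf V_S/M_S^2\ge Q\Phi_1$. For large $\sigma$, minimizing the lower bound in (11) over $\gamma$ gives
$$
\liminf_S\ \sigma^2\big(R_S-L(w_0)\big)\ge-\frac{\chi^2}{4Q\Phi_1}-\frac C\sigma .
$$

Choose $\sigma_0$ so that, for $\sigma\ge\sigma_0$, the first bound is negative and strictly below the second. A tuned sequence then has no subsequence with $\mu_S\to1$. By (11), it has none with $\gamma_S\to0$. Theorem 3.1 applies along every convergent subsequence, so each limit point $(\gamma,\mu)$ minimizes $R_\infty(\gamma,\cdot)$. Theorem 4.2 gives $\mu=\mu_\star(\gamma)$. ∎

## References

- M. Bożejko, B. Kümmerer, and R. Speicher. $q$-Gaussian processes: non-commutative and classical aspects. *Communications in Mathematical Physics*, 185, 1997.
- J. Briët, F. M. de Oliveira Filho, and F. Vallentin. Grothendieck inequalities for semidefinite programs with rank constraint. *Theory of Computing*, 10, 2014.
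- H. Chen and W. Wang. Enhancing SignSGD: small-batch convergence analysis and a hybrid switching strategy. arXiv:2604.25550, 2026.
- X. Dang, K. Wen, and S. Malladi. The best optimizer depends on batch size. arXiv:2610.08975, 2026.
- J. Graldi, A. Orvieto, and A. Koloskova. From learning rates to rotational schedules: finite-horizon theory on the sphere. arXiv:2611.29579, 2026.
- P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.
- I. Karatzas and S. E. Shreve. *Brownian Motion and Stochastic Calculus*, second edition. Springer, 1991.
- X. Li, Z. Zhang, W. Liu, and H. Bao. Denoise first, orthogonalize later: understanding momentum in Muon via spectral filtering. arXiv:2606.03899, 2026.
- S. Malladi, K. Lyu, A. Panigrahi, and S. Arora. On the SDEs and scaling rules for adaptive gradient algorithms. *NeurIPS*, 2022.
- E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, and C. Paquette. Phases of Muon: when Muon eclipses SignSGD. arXiv:2605.09552, 2026.
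- E. Shulgin, D. von Rütte, T. H. Zhang, N. Ajroldi, B. Schölkopf, and A. Orvieto. Deriving hyperparameter scaling laws via modern optimization theory. arXiv:2603.15958, 2026.
- J. H. Van Vleck and D. Middleton. The spectrum of clipped noise. *Proceedings of the IEEE*, 54, 1966.
- R. Wang, S. Malladi, T. Wang, K. Lyu, and Z. Li. The marginal value of momentum for small learning rate SGD. *ICLR*, 2024.
- X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.
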